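# Mirrors in subspace matching: Which shapes have a unique and stable convex solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Marques, Stošić and Costeira proved that a generic cloud in $\mathbb R^r$ is matched to its linear image in $\mathbb R^k$ by a doubly stochastic relaxation, once $r-k+1$ correspondences are known. We ask which shapes count as generic, and answer for all finite clouds and all distributions with an exponential moment. Given $r-k+1$ independent known points, the solution is unique for almost every camera if and only if these points lie in no proper *mirror*, a subspace which contains the centroids of a family of parallel fibres of the shape. In that case a linear program recovers the camera with an error proportional to the transport size of the image corruption, uniformly in the number of points. For $k\le\frac34(r+1)$ we classify the shapes on which random known points fail: they are linear images of shapes of revolution, and for planar images they are the elliptical shapes. The constant $\frac34$ is optimal.

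## 1. Introduction

Locating a known object in an image requires both a camera and a correspondence, and each is easy to find from the other. For affine cameras, Marques, Stošić and Costeira [12] broke this circle by convexity. They replaced the unknown permutation by a doubly stochastic matrix and fixed $r-k+1$ correspondences, which we call *anchors*. For generic data, the true matching is then the only feasible point.

Genericity leaves two gaps. Real objects have flat faces, grids and symmetries, so they need not be generic. Also, as a cloud is sampled more densely it approaches a continuous shape, about which the theorem says nothing. Uniqueness might hold for every sample size while the tolerance to error tends to zero.

In this article we show that one geometric condition governs both gaps. We consider finite clouds and distributions with an exponential moment, and at least $r-k+1$ independent anchors.

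- For almost every camera, the relaxation determines the camera exactly on the smallest mirror that contains the anchors (Theorem 1). This subspace depends neither on the camera nor on $k$. As far as uniqueness goes, a projection is as good as a full-dimensional copy of the object.
- If $k\le\frac34(r+1)$, then $r-k+1$ random anchors lie in a proper mirror only for linear images of shapes of revolution with an axis of dimension $k-2$ (Theorem 2). This covers 2D-2D, 3D-2D and 3D-3D matching. Counterexamples show that $\frac34$ cannot be increased.
- For almost every camera, the absence of a proper mirror through the anchors gives stability, with a constant independent of the number of points. In the presence of one, vanishing perturbations make a wrong camera optimal (Theorem 3).

We explain the results in the 3D-2D case. General statements and proofs are in the appendix.

### 1.1. Related Work

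The combinatorial problem is now studied as unlabeled sensing or shuffled regression. Uniqueness for generic subspaces is treated in [17, 18], and noise thresholds for Gaussian models in [11, 20]. In [2], identifiability is discussed for unmatched samples, where elliptical laws are an obstruction. In [3], a perspective pose is recovered from moments for almost every model, with error bounds, by non-convex minimization. A semidefinite relaxation for rigid matching of symmetric clouds is analysed in [7].

For graphs, doubly stochastic isomorphisms are characterized by equitable partitions [13, 16]. Theorem 1 is an analogue in which one of the two objects is seen only through a projection, and its proof resembles partition refinement. The convex order is used to describe regression coefficients compatible with unmatched data in [6]. The cost in our linear program is a barycentric transport cost [10].

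Mirrors are the self-consistent linear subspaces of [15]. Eaton [8] proved that a distribution is spherical when every line is a mirror, which is essentially the case $k=2$ of Theorem 2. Rotational symmetry is derived from genuine reflection symmetries in [1, 4, 9], and Lemma 5(b) is of that kind. In Theorem 2, mirrors need not be symmetries and may have any codimension.

In sum, the guarantee available for this relaxation concerns generic finite clouds. We know of no earlier criterion that decides it for a given shape, nor of a stability bound for it that is uniform in the number of points.

## 2. Problem formulation

Let $r\ge k\ge2$ and put $m=r-k+1$. A model is a cloud $s_1,\dots,s_N\in\mathbb R^r$, and a camera is a $k\times r$ matrix $A$. After relabelling the image points, the relaxation of [12] asks for a doubly stochastic matrix $M$ and a camera $B$ such that

$$Bs_i=\sum_j M_{ij}\,As_j\quad\text{for all } i,\qquad M_{aa}=1\quad\text{for each anchor } a.\tag{1}$$

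Let $U$ be the span of the anchors, and let $s$ be a uniformly random model point. By Jensen's inequality, (1) implies

$$B|_U=A|_U,\qquad \mathbb E\,\phi(Bs)\le\mathbb E\,\phi(As)\quad\text{for all convex Lipschitz }\phi.\tag{2}$$

Conversely, (2) gives a matrix $M$ as in (1). To see this, cancel the anchor terms and apply the theorem of Blackwell and Strassen [5, 14]: two finitely supported laws in convex order admit a martingale coupling.

If $B=A$, then $\sum_{ij}M_{ij}|As_i-As_j|^2=0$, so $M=I$ when the image points are distinct. It is therefore enough to study the camera.

Conditions (2) also make sense for surfaces and solids. A **shape** is the law $\mu$ of a random vector $s\in\mathbb R^r$ which is not confined to a proper subspace and satisfies $\mathbb Ee^{c|s|}<\infty$ for some $c>0$. We choose coordinates so that

$$\mathbb E\,ss^T=I,$$

and write $P_G$ for the orthogonal projection onto $G$. The set of solutions of (2) is denoted by $\mathcal F(A,U)$. "Almost every camera" means every camera outside the zero set of a nonzero polynomial, which may depend on $\mu$ and $U$.

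## 3. Shapes with a unique solution

### 3.1. Conditions for uniqueness

**Definition.** A subspace $G$ is a **mirror** of $\mu$ if $\mathbb E[s\mid P_Gs]=P_Gs$. It is *proper* if $G\ne\mathbb R^r$.

In words, each fibre of the shape perpendicular to $G$ has its centroid on $G$. Allowing oblique fibres adds nothing. If a linear projection $P$ satisfies $\mathbb E[s\mid Ps]=Ps$, then $P^T=PP^T$ in our coordinates, so $P$ is orthogonal.

A plane of symmetry is a mirror, but a mirror need not be a plane of symmetry. We call $\mu$ *elliptical* if, in our coordinates, it is invariant under all orthogonal maps.

**Proposition 1.** *Let $\mu$ be a shape in $\mathbb R^3$, let $k=2$, and let two anchors span a plane $U$.*

1. *If $U$ is not a mirror, then $\mathcal F(A,U)=\{A\}$ for almost every camera.*
2. *If $U$ is a mirror, then $\mathcal F(A,U)$ contains a nontrivial segment for almost every camera.*
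3. *If $\mu$ is elliptical, every plane is a mirror. Otherwise almost no plane is.*

This is a special case of Theorems 1 and 2. Item 2 is intuitive: a doubly stochastic matrix can flatten the object onto the mirror without moving the anchors.

For item 1, a competing camera must agree with $A$ along one image direction. The image is then cut into slices whose centroids cannot move, and these centroids act as new anchors. In higher dimensions the new anchors fix further directions, and the process repeats. The main point is that, for almost every camera, it stops only at a mirror of the original shape.

### 3.2. Stable solutions using linear programming

Now let $y_1,\dots,y_{N'}$ be an arbitrary image cloud. Let the anchors $p_1,\dots,p_l$ be observed at $z_1,\dots,z_l$, and fix a norm on $\mathbb R^k$.

**Problem 1.** *Minimize*

$$J(B,M)=\frac1N\sum_i\Big\|Bs_i-\sum_jM_{ij}y_j\Big\|+\sum_a\|Bp_a-z_a\|$$

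*over cameras $B$ and nonnegative $N\times N'$ matrices $M$ with row sums $1$ and column sums $N/N'$.*

For the $\ell_1$ norm this is a linear program. It differs from the program of [12] in allowing $N'\neq N$, and in giving each anchor the weight of the whole cloud. With weight $1/N$, the camera $B=0$ would cost only $O(1/N)$ on centred data.

Let $\mu_N$ and $\nu$ be the empirical laws of the model and the image. We measure the corruption of the data by

$$\varepsilon=W_1(A\mu_N,\nu)+\sum_a\|Ap_a-z_a\|,\tag{3}$$

where $W_1$ is the earth mover's distance. Noise of average size $\sigma$ contributes at most $\sigma$ to the first term. Replacing a fraction $\theta$ of the points by arbitrary outliers, in an image of diameter $D$, contributes at most $\theta D$. The image may even come from an independent sample of the shape, so that no true correspondence exists beyond the anchors.

**Proposition 2.** *Let $k=2$. Sample the model independently from a shape in $\mathbb R^3$ with a density, and use the first two points as anchors. Almost surely, the following holds for almost every camera.*

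1. *If the shape is not elliptical, there is a constant $C$ such that, for all large $N$ and all image data, every solution of Problem 1 satisfies $\|B-A\|\le C\varepsilon$.*
2. *If the shape is elliptical, there are image data with $\varepsilon\to0$ as $N\to\infty$ for which one fixed wrong camera solves Problem 1.*

This follows from Theorems 2 and 3, since $W_1(\mu_N,\mu)\to0$ almost surely. Thus Gaussian clouds satisfy the theorem of [12] almost surely, yet they are among the few for which it is not uniformly stable.

## 4. Examples

### 4.1. Generic clouds

A generic cloud with $N\ge r+1$ has no mirror other than $\{0\}$ and $\mathbb R^r$. Indeed, given another mirror $G$, group the points by their projections on $G$. For each group take its centroid, which lies in $G$, and the differences from one of its members, which lie in $G^\perp$.

These $N$ vectors arise from the cloud by one of finitely many invertible linear substitutions. So generically any $r$ of them are independent, which forces $N\le\dim G+\dim G^\perp=r$. Theorem 1 therefore recovers the theorem of [12], with $N\ge r+1$ in place of $N\ge r+k$.

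### 4.2. Convex solids and planar images

Let $k=2$, let $U=w^\perp$, and let $R$ be the reflection in $U$. Suppose $B$ agrees with $A$ on $U$ and produces exactly the same image distribution. Then $BB^T=AA^T$, so $Bw=\pm Aw$ and $B\in\{A,AR\}$.

If $R$ is not a symmetry of $\mu$, some moment distinguishes $AR$ from $A$ for almost every $A$. Hence the unrelaxed problem is ambiguous exactly when $U$ is a plane of symmetry. The relaxed problem is ambiguous exactly when $U$ is a mirror.

For the uniform law on a convex body these conditions coincide, because the centroid of a chord is its midpoint. So **for planar images of convex solids, under almost every camera, the relaxation is unique whenever the original problem is.** For a centred cube, the bad planes are its nine planes of symmetry. Any two corners lie on one of them, whereas almost every pair of anchors succeeds.

For clouds the two conditions can differ. Place the anchors on a horizontal plane and add vertical triples at heights $-3,1,2$. The plane is then a mirror but not a plane of symmetry.

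### 4.3. Fewer anchors

The number $r-k+1$ cannot be lowered in Theorem 1 for any centred bounded shape. If $\dim U\le r-k$, take $A$ near a rank $k$ camera that vanishes on $U$. Then $b=AP_Us$ is uniformly small.

Given $s$, draw $y$ with density $1+b^T(AA^T)^{-1}y$ relative to $A\mu$. Its conditional mean is $b$ and its law is $A\mu$. By Jensen's inequality, $AP_U$ is a second solution on an open set of cameras.

## 5. Conclusions and future work

With $r-k+1$ independent anchors and almost every camera, mirrors are the only obstruction to uniqueness and to uniform stability of the relaxation. In the dimensions used in vision, random anchors avoid them unless the shape has rotational symmetry.

The classification holds for $r\le4m-1$ and fails at $r=4m+2$. We do not settle $r=4m$ or $r=4m+1$. Our stability constant comes from compactness, and an explicit estimate would help in choosing anchors.

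## 6. Appendix

For $d\ge0$ define the symmetric multilinear maps

$$T_d(a_1,\dots,a_d)=\mathbb E\big[\langle a_1,s\rangle\cdots\langle a_d,s\rangle\,s\big],\qquad T_d(a)=T_d(a,\dots,a).$$

Thus $T_0=\mathbb Es$ and $T_1(a)=a$. Also, $(d+1)T_d$ is the gradient of the moment polynomial $f_{d+1}(a)=\mathbb E\langle a,s\rangle^{d+1}$.

**Lemma 1.** *$G$ is a mirror if and only if $T_d(a)\in G$ for all $a\in G$ and $d\ge0$.*

**Proof.** For $w\perp G$, consider the signed measure $\mathbb E[\langle w,s\rangle\mathbf 1\{P_Gs\in\cdot\}]$. The subspace $G$ is a mirror exactly when all these measures vanish. Each has an exponential moment, so it vanishes exactly when it annihilates all polynomials on $G$. These are spanned by the powers $\langle a,\cdot\rangle^d$ with $a\in G$, whose integrals are $\langle w,T_d(a)\rangle$. ∎

Intersections of mirrors are therefore mirrors. We write $\overline U$ for the smallest mirror containing $U$. The fixed space of an orthogonal symmetry $R$ of $\mu$ is a mirror, because $T_d(Ra)=RT_d(a)$.

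### 6.1. Uniqueness

**Theorem 1.** *Let $\mu$ be a shape and $\dim U\ge r-k+1$. For almost every camera $A$,*

$$\{x:\ Bx=Ax\ \text{ for all }B\in\mathcal F(A,U)\}=\overline U.$$

*In particular, the solution is unique if and only if $U$ lies in no proper mirror.*

Let $V$ be the row space of $A$. A *test* is a pair $(u,h)$, where $u\in\mathbb R^k$ and $h:\mathbb R\to\mathbb R$ is bounded, continuous and nondecreasing. Put

$$\Lambda_{u,h}(\Delta)=\mathbb E\big[h(\langle u,As\rangle)\,\langle u,\Delta s\rangle\big].$$

If $\psi'=h$, then $\phi=\psi(\langle u,\cdot\rangle)$ is convex and Lipschitz. Its tangent inequality gives

$$\Lambda_{u,h}(B-A)\le\mathbb E\phi(Bs)-\mathbb E\phi(As).\tag{4}$$

Let $\mathcal C$ be the cone of matrices $\Delta$ with $\Delta U=0$ and $\Lambda_{u,h}(\Delta)\le0$ for all tests. By (4), $\mathcal F(A,U)\subset A+\mathcal C$.

Call a subspace $K$ *$A$-closed* if $K\supset U$ and $T_d(a)\in K$ for all $a\in V\cap K$ and $d\ge0$.

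**Lemma 2.** *If $A$ has rank $k$ and $V+U=\mathbb R^r$, then $\ker\Delta$ is $A$-closed for every $\Delta\in\mathcal C$.*

**Proof.** Let $K=\ker\Delta$ and $u\in\ker\Delta^T$. For any $v\in\mathbb R^k$ and real $t$,

$$0\ge\Lambda_{u+tv,h}(\Delta)=t\,\mathbb E\big[h(\langle u+tv,As\rangle)\langle v,\Delta s\rangle\big].$$

Divide by $t$ and let $t\to0$ from both sides. With $a=A^Tu$, this gives $\mathbb E[h(\langle a,s\rangle)\Delta s]=0$.

The functions $h$ approximate indicators of half-lines, so $\mathbb E[\Delta s\mid\langle a,s\rangle]=0$. Hence $T_d(a)\in K$ for all $d$.

Taking $d=1$ shows that $A^T\ker\Delta^T\subset V\cap K$. The left side has dimension $k-\operatorname{rank}\Delta$. So does the right side, because $V+K=\mathbb R^r$. The two spaces are equal, so the vectors $a$ above exhaust $V\cap K$. ∎

**Lemma 3.** *For almost every $A$, the rank of $A$ is $k$, $V+U=\mathbb R^r$, and every $A$-closed subspace contains $\overline U$.*

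**Proof.** We construct one good camera and then deform it. The first two assertions hold for almost every $A$ because $k+\dim U\ge r$. So we may assume $n=\dim\overline U-\dim U\ge1$.

Put $G_{-1}=\{0\}$ and $G_0=U$. Suppose $G_{j-1}\subsetneq\overline U$ has been constructed. It is not a mirror, so for some $d_j$ the polynomial map $T_{d_j}$ does not send $G_{j-1}$ into itself. The vectors witnessing this form a nonempty open subset of $G_{j-1}$. We can therefore choose

$$a_j\in G_{j-1}\setminus G_{j-2}\quad\text{with}\quad T_{d_j}(a_j)\notin G_{j-1}.$$

Set $G_j=G_{j-1}+\mathbb R\,T_{d_j}(a_j)\subset\overline U$. The construction ends with $G_n=\overline U$.

The vectors $a_2,\dots,a_n$ are independent modulo $U$. Complete them to a basis of $\mathbb R^r$ modulo $U$. This basis has at most $k-1$ elements, which leaves room for $a_1$. So there is a rank $k$ camera $A_0$ whose row space $V_0$ contains every $a_j$ and satisfies $V_0+U=\mathbb R^r$.

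Choose $U'\subset U$ with $V_0\oplus U'=\mathbb R^r$. Let $\pi_A$ be the projection onto $V$ along $U'$. It is a rational function of $A$, defined at $A_0$. Write

$$a_j=u_j+\sum_{i<j}c_{ji}T_{d_i}(a_i),\qquad u_j\in U,$$

and define recursively

$$a_j(A)=\pi_A\Big(u_j+\sum_{i<j}c_{ji}T_{d_i}(a_i(A))\Big).$$

These are rational functions with $a_j(A_0)=a_j$. The $n$ vectors $T_{d_j}(a_j(A))$ are independent modulo $U$ at $A_0$, and hence for almost every $A$.

If $K$ is $A$-closed, then $\pi_AK\subset V\cap K$. By induction, $K$ contains all these $n$ vectors. This applies in particular to $K=\overline U$, so together with $U$ they span $\overline U$. Every $A$-closed $K$ therefore contains $\overline U$. ∎

**Proof of Theorem 1.** By Lemmas 2 and 3, for almost every $A$,

$$\Delta\overline U=0\quad\text{for all }\Delta\in\mathcal C.\tag{5}$$

So all solutions agree with $A$ on $\overline U$.

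Conversely, $B=AP_{\overline U}$ satisfies (2) by the conditional Jensen inequality. Since $\ker A\cap U^\perp=(V+U)^\perp=\{0\}$, the camera $A$ is injective on $\overline U^\perp$. Hence $\ker(B-A)=\overline U$. ∎

### 6.2. Classification

A subspace $L$ with $\dim L\ge2$ is a **rotation space** if $\mu$ is invariant under every orthogonal map that fixes the axis $L^\perp$ pointwise.

**Theorem 2.** *Let $\mu$ be a shape and $m=r-k+1$. Suppose $r\le4m-1$, that is, $k\le\frac34(r+1)$. The following are equivalent.*

1. *Every $m$ points of $\mathbb R^r$ lie in a proper mirror.*
2. *The $m$-tuples that lie in a proper mirror have positive Lebesgue measure.*
3. *$\mu$ has a rotation space of dimension $m+1$, whose axis thus has dimension $k-2$.*

*For every $m\ge1$ there is a shape in dimension $r=4m+2$ which satisfies item 1 and has no rotation space.*

We first treat mirrors of codimension one, and then reduce the general case to them.

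**Lemma 4.** *Let $\dim L\ge2$. If $P_LT_d(a)$ and $P_La$ are linearly dependent for all $a$ and $d$, then $L$ is a rotation space.*

**Proof.** Each moment polynomial has zero derivative along the spheres parallel to $L$ and centred on $L^\perp$. These spheres are connected, so the moment polynomials are invariant under the required maps. The moments determine $\mu$. ∎

**Lemma 5.** *Let $\mathcal X$ be the set of lines $\mathbb Rw$ for which $w^\perp$ is a mirror.*

*(a) Every infinite subset of $\mathcal X$ has infinitely many members in one rotation space.*

*(b) Distinct maximal rotation spaces are orthogonal.*

*(c) If every $m$-tuple in a nonempty open set lies in a hyperplane mirror, there is a rotation space of dimension $m+1$.*

**Proof.** (a) Take a minimal subspace $L$ containing infinitely many of the given lines, and put $n=\dim L\ge2$. Each proper subspace of $L$ contains only finitely many of them. So we can select among them $w_1,w_2,\dots\in L$ with any $n$ independent.

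If $a$ is orthogonal to $n-1$ of the $w_i$, then so is $T_d(a)$, by Lemma 1. The vectors $P_La$ and $P_LT_d(a)$ then lie on one line. Thus their $2\times2$ minors vanish on every intersection of $n-1$ of the hyperplanes $w_i^\perp$.

A polynomial that vanishes on infinitely many hyperplanes of a space vanishes on that space. So the minors vanish on every intersection of $n-2$ hyperplanes, and so on, and finally on $\mathbb R^r$. Lemma 4 applies.

(b) Let $\mathfrak g$ be the Lie algebra of the group of orthogonal symmetries of $\mu$, and write $a\wedge b=ab^T-ba^T$. Let $L$ be a maximal rotation space. Suppose that the reflection $R$ along a unit vector $w\notin L\cup L^\perp$ is a symmetry.

Write $w=\lambda e+w'$, with $e\in L$ a unit vector and $w'\perp L$. Choose a unit vector $e'\in L$ orthogonal to $e$. Both $e\wedge e'$ and

$$R(e\wedge e')R=(e-2\lambda w)\wedge e'$$

belong to $\mathfrak g$. Since $\lambda\ne0$, so does $w'\wedge e'$. Conjugating by orthogonal maps of $L$ gives $w'\wedge L\subset\mathfrak g$.

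Hence all rotations of $L+\mathbb Rw$ are symmetries, and so is $R$. This contradicts maximality. Any other rotation space thus lies in $L\cup L^\perp$, and so in $L$ or in $L^\perp$.

(c) By (b) there are finitely many maximal rotation spaces. By (a) they contain all but finitely many lines of $\mathcal X$. If all had dimension at most $m$, the projections of a generic $m$-tuple would span each of them, and each of the remaining lines. No line of $\mathcal X$ would be orthogonal to that tuple, contrary to the hypothesis. ∎

**Proof of Theorem 2.** Under item 3, any $m$ points are orthogonal to a nonzero vector $w$ of the rotation space, and $w^\perp$ is a mirror. So item 3 implies item 1, which implies item 2. Assume now item 2.

*Step 1: the mirror generated by a tuple.* Consider polynomial maps of $x=(x_1,\dots,x_m)$ with values in $\mathbb R^r$. Call such a map a *word* if it is obtained from $x_1,\dots,x_m$ by taking linear combinations and applying the multilinear maps $T_d$. By Lemma 1 and polarization, the values of the words at $x$ form the smallest mirror $G(x)$ containing the tuple.

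The dimension of $G(x)$ attains its maximum $g$ on a nonempty Zariski-open set $\Omega$, on which $G(x)$ varies smoothly. Item 2 gives $g<r$. Put $Z(x)=G(x)^\perp$. We shall use the following observation:

$$\text{if }x\in\Omega,\text{ then almost every }x'\in G(x)^m\text{ lies in }\Omega\text{ and has }G(x')=G(x).\tag{6}$$

If $m=1$, then $r\le3$. Either $g=r-1$ and Lemma 5(c) applies, or $g=1$ and Lemma 4 applies with $L=\mathbb R^r$. From now on $m\ge2$.

*Step 2: derivatives of the mirror.* For $d\ge1$ let $H_d(a)=\mathbb E[\langle a,s\rangle^{d-1}ss^T]$, so that $H_d(a)b=T_d(a,\dots,a,b)$. If $a\in G=G(x)$, this symmetric matrix preserves $G$, and hence $Z=Z(x)$.

Let $\mathcal A(x)$ be the algebra generated by the restrictions of these matrices to $Z$. By polarization, it contains the restriction of $T_d(a_1,\dots,a_{d-1},\cdot)$ whenever all $a_i\in G$.

Write $\partial_i[v]$ for the derivative with respect to $x_i$ in direction $v$. By the product rule and induction on words, each word $F$ has an operator $\alpha_i\in\mathcal A(x)$ with

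$$P_Z\,\partial_i[v]F=\alpha_iP_Zv\quad\text{for all }v.$$

Differentiating the identity $P_{Z(x)}F(x)=0$ on $\Omega$ gives

$$(\partial_i[v]P_Z)\,F(x)=-\alpha_iP_Zv.\tag{7}$$

So $\alpha_i$ depends only on the value $F(x)$, and defines a linear map $\alpha_i:G\to\mathcal A(x)$.

*Step 3: the algebra is commutative.* Suppose that $\mathcal A(x)$ is not commutative for some $x\in\Omega$. Then there are $d,e$ such that $H_d(a)$ and $H_e(b)$ fail to commute on $Z$ for almost all $a,b\in G$. By (6), we may assume that

$$H=H_d(x_1)|_Z\quad\text{and}\quad H^{(j)}=H_e(x_j)|_Z$$

do not commute for any $j\ge2$. For each such $j$, consider the four words

$$x_j,\qquad H_d(x_1)x_j,\qquad T_e(x_j),\qquad H_d(x_1)T_e(x_j).$$

The map $\alpha_i$ vanishes on them for $i\notin\{1,j\}$. The map $\alpha_j$ takes the values

$$I,\qquad H,\qquad eH^{(j)},\qquad eHH^{(j)}.$$

These operators are independent. Only the last is not symmetric, and a relation among the first three would make $H$ and $H^{(j)}$ commute.

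The two further words $x_1$ and $T_d(x_1)$ are annihilated by every $\alpha_j$ with $j\ge2$. On them $\alpha_1$ takes the independent values $I$ and $dH$.

We have found $4(m-1)+2$ independent vectors in $G$. Noncommutativity also forces $\dim Z\ge2$. Hence $r\ge4m$, a contradiction.

*Step 4: a joint eigenvector is the normal of a mirror.* Each $Z(x)$, $x\in\Omega$, is now an orthogonal sum of joint eigenspaces of $\mathcal A(x)$. Choose $x$ so that their number $n$ is largest.

By (6), we may assume that the matrices $H_d(x_1)$, $d\ge1$, distinguish these eigenspaces. Then some finite combination $H=\sum c_dH_d(x_1)$ has $n$ distinct eigenvalues on $Z(x)$. Keeping the coefficients $c_d$ fixed, this remains true on an open set $\Omega'\subset\Omega$. By the maximality of $n$, on $\Omega'$ the eigenspaces of $H|_Z$ are joint eigenspaces of $\mathcal A$.

Fix any $x\in\Omega'$ and vary only the last point, writing $a$ for its position. Since $m\ge2$, the matrix $H$ stays fixed. Let $Y\subset\mathbb R^r$ be an eigenspace of $H$ that meets $Z(x)$ nontrivially. The projections $P_Y$ and $P_Z$ commute, so

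$$Q(a)=P_YP_Z$$

is the orthogonal projection onto a joint eigenspace, and it is smooth in $a$.

For $b\in G$, the operator $\alpha_m(b)$ acts on this eigenspace as a scalar $\langle\ell,b\rangle$, where $\ell=\ell(a)\in G$. Write $\dot Q$ for the derivative in direction $v$. Equation (7) gives $\dot QP_G=-(Qv)\ell^T$. Moreover, $\dot Q$ is symmetric, and $P_Z\dot QP_Z=P_Y(P_Z\dot P_ZP_Z)=0$. Therefore

$$\dot Q=-(Qv)\ell^T-\ell\,(Qv)^T.\tag{8}$$

Taking a unit vector $v$ in the range of $Q$ gives $\dot Qv=-\ell$, so $\ell$ is locally bounded.

Choose $w\ne0$ in the range of $Q(x_m)$. For small $v\perp w$ and $0\le t\le1$, put $y(t)=Q(x_m+tv)w-w$. Using (8), $\langle\ell,Qw\rangle=0$ and $\langle v,w\rangle=0$, we obtain

$$y'=\langle\ell,y\rangle\,Qv-\langle v,y\rangle\,\ell,\qquad y(0)=0.$$

By Gronwall's inequality, $y=0$. Thus $w$ stays in $Z$ as $a$ ranges over a neighbourhood of $x_m$ in $w^\perp$. Since $T_d(a)\in G$, the polynomial $\langle w,T_d(a)\rangle$ vanishes on that neighbourhood, and hence on all of $w^\perp$.

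By Lemma 1, $w^\perp$ is a mirror, and it contains $x_1,\dots,x_m$. This holds for every $x\in\Omega'$, so Lemma 5(c) gives item 3.

*Step 5: the counterexample.* Identify $\mathbb R^{4m+2}$ with the $(2m+1)\times2$ matrices. Let $s=\xi\eta^T$, where $\xi$ and $\eta$ are independent uniform unit vectors. Its second moment is scalar, so a rescaling puts it in our coordinates.

The columns of any $m$ matrices lie in a hyperplane of $\mathbb R^{2m+1}$. Left multiplication by the reflection in that hyperplane preserves $\mu$. Its fixed space is a proper mirror containing the matrices, so item 1 holds.

If there were a rotation space, the reflection along some matrix $w$ would preserve $\mu$. For almost every $s$, the matrix $s+tw$ would then have rank one for some $t\ne0$. If $w$ has rank two, this puts $\xi$ in the column space of $w$. If $w=\xi_0\eta_0^T$, it forces $\xi\parallel\xi_0$ or $\eta\parallel\eta_0$. Each of these events has probability zero. ∎

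### 6.3. Stability

**Theorem 3.** *Let $\mu$ be a shape, and let the anchors $p_1,\dots,p_l$ span a subspace $U$ with $\dim U\ge r-k+1$. For almost every camera $A$ the following holds, with $\varepsilon$ as in (3).*

1. *If $\overline U=\mathbb R^r$, there are $C,\delta>0$, depending only on $\mu$, $A$, the anchors and the norms, with this property. For every model cloud with $W_1(\mu_N,\mu)\le\delta$ and all image data, every solution of Problem 1 satisfies $\|B-A\|\le C\varepsilon$.*
2. *If $\overline U\ne\mathbb R^r$, then for every sequence of model clouds with $W_1(\mu_N,\mu)\to0$ there are image data with $\varepsilon\to0$ for which $AP_{\overline U}\ne A$ solves Problem 1.*

**Proof.** *Item 1.* By (5), $\mathcal C=\{0\}$. So every $\Delta$ of norm one either is nonzero on an anchor or has $\Lambda_{u,h}(\Delta)>0$ for some test. Both conditions are open. By compactness there are finitely many tests, with functionals $\Lambda_t$, and a constant $c>0$ such that

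$$\max\big(0,\max_t\Lambda_t(\Delta)\big)+\sum_a\|\Delta p_a\|\ge2c\|\Delta\|\quad\text{for all }\Delta.\tag{9}$$

We may scale the tests so that the corresponding functions $\phi$ are $1$-Lipschitz.

The coefficients of $\Lambda_t$ are integrals of continuous functions of at most linear growth. Such integrals are continuous in the metric $W_1$ [19, Theorem 6.9]. Hence, for small $\delta$, (9) holds with $c$ in place of $2c$ for the functionals $\Lambda_t^N$ computed from $\mu_N$.

Let $(B,M)$ be feasible, and let $J_1$ be the first term of $J(B,M)$. Jensen's inequality and the column sums of $M$ give

$$\int\phi\,d(B\mu_N)\le J_1+\int\phi\,d\nu\le J_1+W_1(A\mu_N,\nu)+\int\phi\,d(A\mu_N).$$

Applying (4) to $\mu_N$, we get $\Lambda_t^N(B-A)\le J_1+W_1(A\mu_N,\nu)$. Also,

$$\|(B-A)p_a\|\le\|Bp_a-z_a\|+\|Ap_a-z_a\|.$$

Therefore $c\|B-A\|\le J(B,M)+\varepsilon$.

An optimal transport plan from $A\mu_N$ to $\nu$ gives a matrix $M$ with $J(A,M)\le\varepsilon$. So every minimizer satisfies $\|B-A\|\le2\varepsilon/c$.

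*Item 2.* Put $P=P_{\overline U}$. By Theorem 1, $AP\ne A$. Couple a uniform index $I$ with $s\sim\mu$ so that $\mathbb E|s_I-s|=W_1(\mu_N,\mu)$. Let $(I',s')$ be a conditionally independent copy of $(I,s)$ given $Ps$.

The matrix $M_{ij}=\Pr(I'=j\mid I=i)$ is doubly stochastic. The mirror property gives $\mathbb E[s'\mid I]=\mathbb E[Ps\mid I]$. Consequently,

$$e_i:=APs_i-\sum_jM_{ij}As_j=\mathbb E\big[AP(s_I-s)+A(s'-s_{I'})\,\big|\,I=i\big],$$

and $\frac1N\sum_i\|e_i\|\to0$.

Rational matrices are dense among the doubly stochastic ones. So we may assume $M_{ij}=n_{ij}/D$ with integers $n_{ij}$ and $D$, redefine the $e_i$ accordingly, and keep this limit.

Let the image consist of the points $As_j+e_i$, each with multiplicity $n_{ij}$, and let $z_a=Ap_a$. Then $\varepsilon\le\frac1N\sum_i\|e_i\|\to0$. The $D$ image points with index $i$ have mean $APs_i$. Assigning them to $s_i$ with equal weights gives cost $J=0$ for the camera $AP$. ∎
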